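# The 1/I Barrier for Shapley Values of Smooth Mean-Embedding Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamine, Heymann, Vono and Loiseau showed that, when the utility is a smooth functional of a kernel mean embedding, the Shapley value of one of $I$ datasets of bounded size lies within $O(1/I)$ of an explicit leading term. We determine how many utility evaluations it takes to reach this accuracy, and to beat it, when the embeddings are known and the functional is a black box. We measure the root mean square error over all owners, in the worst case over bounded features of any dimension and functionals with bounded, Lipschitz gradient. For a large enough constant $C$, error $C/I$ takes only $\Theta(\log^2 I)$ evaluations in total. For small fixed $\varepsilon$, error $\varepsilon/I$ takes $\Theta(I/\varepsilon^2)$ evaluations with randomization and $I^{\Theta(1/\varepsilon^2)}$ without it. The last two lower bounds hold even if each evaluation also returns all derivatives of the functional.

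## 1 Introduction

When several owners pool their datasets to train a model, the Shapley value [2] is the standard rule for dividing the resulting utility among them [3, 4]. Its definition involves every coalition, and evaluating one coalition may mean training one model. The cost of a valuation method is therefore usually measured in utility evaluations.

Tamine et al. [1] found that this combinatorial object simplifies when the utility depends smoothly on the kernel mean embedding of the pooled data. With $I$ owners, the value of a dataset equals a leading term of order $\log I/I$, up to an error $O(1/I)$. They show that stratified Monte Carlo [6] and DU-Shapley [5], which use order $I$ evaluations per owner, are equally accurate. They also propose the leading term as a benchmark for other estimators. However, the guaranteed relative error is only $O(1/\log I)$. One would like to improve it with a finer expansion or a better estimator.

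This paper determines how far that is possible under the same regularity assumptions. The best worst-case error falls to order $1/I$ after about $\log^2 I$ evaluations, shared among all owners, and then stops falling. For randomized estimators it stays there until the budget exceeds order $I$. For deterministic estimators it stays there for every polynomial budget. Our contributions are the following.

- **(a)** We find the minimax root mean square error up to constants, for deterministic budgets up to $e^{\sqrt I}$ and for polynomial randomized budgets (Theorem 3.1). The estimator knows the embeddings but not the functional, and the feature dimension is unrestricted.
- **(b)** We show that the barrier at $1/I$ survives access to derivatives at arbitrary points. For polynomial budgets it already appears with independent owners in dimension $O(\log I)$ (Proposition 3.3).
- **(c)** We give estimators that attain these rates (Proposition 4.1). With randomization, $O(\log^7 I)$ evaluations give *every* owner's value to within $O(1/I)$, with high probability (Theorem 4.2).

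**Related works.** For general bounded games, Li, Yu and Low [7] obtain Euclidean error $\epsilon$ from $O(I/\epsilon^2)$ evaluations. At root mean square error $1/I$ this is $O(I^2)$, which is also the cost of running the estimators of [1] for all owners. Jia et al. [4] obtain sublinear budgets when the utility is monotone and the Shapley vector is sparse. We assume neither.

When marginal contributions decay like $1/k$, Ghorbani, Kim and Zou [8] and Watson et al. [9] favor small coalitions in their sampling, at a cost paid for each valued player. The work [8] also interpolates values between players. Its guarantee needs a cover of the data, which in high dimension can contain every player. Our estimators build on both ideas.

Liu et al. [10] and Mao and Liu [11] approximate Shapley values using derivatives. In [10], a sublinear number of model fits gives error $O_{\mathbb P}(I^{-3/2})$, for games in which the embedding is not normalized by the coalition size. In the normalized model of [1], our bounds show that root mean square error of this order takes order $I^2$ queries in the worst case, even with derivatives. Uribarri and Matakos [12] prove lower bounds for exact computation under bounded interaction order. We know of no earlier query lower bound for the model of [1].

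Several of our tools are borrowed: disjoint bumps with random signs from Bakhvalov [13], fooling functions built on the distance to a convex hull from Hinrichs et al. [14], the barrier method from Batson, Spielman and Srivastava [15], and random sketching in the maximum norm from Mathé [16].

**Notation.** We write $[I]=\{1,\dots,I\}$ and $H=\sum_{k=1}^{I-1}1/k$. For a family $(z_j)$ we put $z_S=\sum_{j\in S}z_j$. The one exception is $\mu_S$, which is a mean. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide constants that depend only on the parameters $\kappa,n_{\max},G,M$ below and on any subscript shown. "Large $I$" means above a threshold that depends on the same quantities.

## 2 Problem Setup

### 2.1 The game

Player $j\in[I]$ owns a dataset $D_j$ of size $n_j$. Let $\varphi$ be a feature map into a reproducing kernel Hilbert space $\mathcal H$. A coalition $S$ has embedding and utility
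$$\mu_S=\frac1{n_S}\sum_{j\in S}\sum_{z\in D_j}\varphi(z),\qquad u(S)=F(\mu_S),$$
with $\mu_\emptyset=0$ and $\mu_j=\mu_{\{j\}}$. Put $\Delta_j(S)=u(S\cup\{j\})-u(S)$. The Shapley value is
$$\phi_j=\frac1I\sum_{k=0}^{I-1}\mathbb E\,\Delta_j(S_k),\tag{1}$$
where $S_k$ is a uniform $k$-subset of $[I]\setminus\{j\}$.

### 2.2 Regularity

We fix positive constants $\kappa,G,M$ and an integer $n_{\max}\ge1$, and keep the conditions of [1].

**Assumption 2.1 (Bounded data).** $\|\varphi(z)\|\le\kappa$ for all $z$, and $1\le n_j\le n_{\max}$ for all $j$.

**Assumption 2.2 (Admissible functional).** $F:\mathcal H\to\mathbb R$ is Fréchet differentiable, $\|\nabla F\|\le G$, and $\nabla F$ is $M$-Lipschitz.

In [1], the surrounding players are also independent draws from a population. Our upper bounds do not need this. The lower bounds behind Theorem 3.1 hold even for such players.

### 2.3 Estimators and minimax error

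An estimator knows the datasets and $\varphi$, but not $F$. It makes at most $m\ge1$ queries, possibly adaptively, and returns $\hat\phi\in\mathbb R^I$. Its error is
$$\operatorname{err}=\Big(\mathbb E\,\frac1I\sum_{j=1}^I(\hat\phi_j-\phi_j)^2\Big)^{1/2}.$$

We distinguish three kinds of query, in increasing order of strength.

- A *coalition query* returns $u(S)$.
- A *point query* returns $F(x)$ for any $x\in\mathcal H$. This covers reweighted data and the pseudo-coalitions of DU-Shapley.
- A *local query* returns the germ of $F$ at $x$, and hence every derivative that exists there. Functionals that agree near $x$ give the same answer.

Let $R^{\rm det}(I,m)$ and $R^{\rm ran}(I,m)$ be the smallest worst-case errors of deterministic and randomized estimators with $m$ coalition queries. The worst case is over all spaces, data and functionals that satisfy Assumptions 2.1 and 2.2.

## 3 Minimax Characterization of the Error

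We first separate the Shapley value into a part that is cheap to learn and a part that is not. Define
$$w_j=\frac{I\,n_j}{n_{[I]}},\qquad \bar\mu=\mu_{[I]},\qquad y_j=w_j(\mu_j-\bar\mu),\qquad g=\nabla F(\bar\mu),\qquad s_j=\langle g,y_j\rangle .$$
Then $\sum_jy_j=0$ and $\|y_j\|\le B:=2\kappa n_{\max}$. Lemma A.1, a version for fixed data of the argument in [1], gives
$$|I\phi_j-Hs_j|\lesssim1\qquad\text{for every }j.\tag{2}$$

The signals $s_j$ all depend on one unknown vector $g$. The covariance of the $y_j$ has bounded trace, so only $O(m)$ of its eigenvalues exceed $1/m$. This suggests that $m$ well-chosen queries determine the signals to within $m^{-1/2}$ on average.

The remainder in (2) comes from small coalitions, and those of size at least $K$ contribute $O(K^{-1/2})$. Singletons alone explain why a budget below $I/2$ cannot remove it. The difficulty persists after all coalitions up to any fixed size have been evaluated, because the embeddings of slightly larger ones can still be far from every query.

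**Theorem 3.1 (Minimax rates).** *Under Assumptions 2.1 and 2.2, the following hold for large $I$.*

*(i) For $1\le m\le e^{\sqrt I}$,*
$$R^{\rm det}(I,m)\asymp\frac1I\left(\frac{\log I}{\sqrt m}+\sqrt{\frac{\log I}{\log (mI)}}\right).$$

*(ii) For fixed $\gamma\ge1$ and $1\le m\le I^\gamma$,*
$$R^{\rm ran}(I,m)\asymp_\gamma\frac1I\left(\frac{\log I}{\sqrt m}+\sqrt{\frac{I}{I+m}}\right).$$

*The same rates hold with point queries.*

Appendix B.5 contains the proof. Solving for $m$, with $\gamma=2$, shows a jump in cost at accuracy $1/I$.

**Corollary 3.2 (Cost of a given accuracy).** *Under the same assumptions there are constants $0<c<C$ such that, for large $I$, the least budget that guarantees error at most $\varepsilon/I$ is as follows.*

| Accuracy | Randomized | Deterministic |
|---|---|---|
| $C\le\varepsilon\le\log I$ | $\Theta(\log^2 I/\varepsilon^2)$ | $\Theta(\log^2 I/\varepsilon^2)$ |
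| $I^{-1/5}\le\varepsilon\le c$ | $\Theta(I/\varepsilon^2)$ | $I^{\Theta(1/\varepsilon^2)}$ |

We prove the lower bounds in the following stronger form.

**Proposition 3.3 (Lower bounds for independent players).** *Let $I$ be large. In each case below there is a population of one-point datasets in $\mathbb R^d$, with the linear kernel, such that the statement holds for $I$ players drawn independently from it.*

*(a) Let $m\le\log^2I$. Then $d=2m$, and every randomized estimator with $m$ point queries has error $\gtrsim \log I/(I\sqrt m)$ for some admissible $F$.*

*(b) Let $m\le I^\gamma$, with $\gamma\ge1$ fixed. Then $d\lesssim_\gamma\log I$, and every randomized estimator with $m$ local queries has error $\gtrsim_\gamma I^{-1}\sqrt{I/(I+m)}$ for some admissible $F$.*

*(c) Let $m\le e^{\sqrt I}$. Then $d\lesssim\log^2(mI)/\log I$. With probability $1-O(1/I)$ over the data, every deterministic estimator with $m$ local queries has error $\gtrsim I^{-1}\sqrt{\log I/\log(mI)}$ for some admissible $F$.*

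*In (a) and (b), $F$ is fixed before the draw and the expectation in the error includes the draw. In (c), $F$ depends on the drawn data.*

The three parts are proved in Appendices B.1–B.3. Adding a known functional to $F$ shifts all Shapley values by known amounts. The bounds therefore persist if utilities must be nonnegative, or if $F$ must be concave on the ball of radius $\kappa$.

## 4 Implications for Shapley Estimators

Our estimators probe $g$ by deleting players from the grand coalition. For $|A|\le I/2$, let
$$\ell(A)=w_{[I]\setminus A}\,\big(u([I])-u([I]\setminus A)\big),\qquad \ell_j=\ell(\{j\}).$$
Lemma A.2 shows that $\ell(A)$ approximates $\langle g,y_A\rangle$.

**Regression on a few deletions.** Select $t$ players $j_1,\dots,j_t$ by Lemma A.3, and set
$$\hat g=\arg\min_{h\in\mathcal H}\Big\{B^2\|h\|^2+\sum_{r=1}^t(\langle h,y_{j_r}\rangle-\ell_{j_r})^2\Big\},\qquad I\hat\phi_j^{\rm reg}=H\langle\hat g,y_j\rangle.$$
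Apart from the queries, this needs only the sizes $n_j$ and the inner products $\langle\mu_j,\mu_l\rangle$.

**Sampling the remainder.** Let $\pi(k)\propto k^{-3/2}$ on $\{1,\dots,I-1\}$. Independently for $r=1,\dots,T$, draw $k_r\sim\pi$ and a uniform $k_r$-subset $S^r$ of $[I]\setminus\{j\}$. Set
$$I\hat\phi_j^{\rm samp}=\Delta_j(\emptyset)+H\ell_j+\frac1T\sum_{r=1}^T\frac{\Delta_j(S^r)-\ell_j/k_r}{\pi(k_r)}.$$

**Enumerating small coalitions.** For $1\le K<I$, set
$$I\hat\phi_j^{\rm enum}=\sum_{k=0}^{K-1}\mathbb E\,\Delta_j(S_k)+\ell_j\sum_{k=K}^{I-1}\frac1k .$$

**Proposition 4.1 (Upper bounds).** *Let Assumptions 2.1 and 2.2 hold and let $I\ge3$.*

*(a) For $1\le t\le I$, $\hat\phi^{\rm reg}$ uses at most $t+1$ coalition queries and has error $\lesssim(1+\log I/\sqrt t)/I$.*

*(b) For each $j$, $\hat\phi_j^{\rm samp}$ uses at most $2T+4$ coalition queries, is unbiased, and has standard deviation $\lesssim1/(I\sqrt T)$.*

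*(c) $\hat\phi^{\rm enum}$ uses at most $I^{K+1}$ coalition queries, and $\max_j|\hat\phi^{\rm enum}_j-\phi_j|\lesssim1/(I\sqrt K)$.*

See Appendix B.4 for the proof. Part (a) controls only the average over owners. With randomization, a polylogarithmic budget also controls the worst owner.

**Theorem 4.2 (All owners at once).** *Under Assumptions 2.1 and 2.2, the following hold for large $I$.*

*(i) A non-adaptive randomized estimator with $O(\log^7I)$ coalition queries achieves $\max_j|\hat\phi_j-\phi_j|\lesssim1/I$ with probability at least $1-1/I$.*

*(ii) Every deterministic estimator with at most $I/2$ point queries has $\max_j|\hat\phi_j-\phi_j|\gtrsim\log I/I$ on some instance in dimension $I$.*

Appendix B.6 proves both parts. By (2), the error in (ii) has the same order as that of returning zero.

## 5 Implications for Benchmarking

The leading term of [1] is computed from one local query, at the population embedding. The same is true of any higher-order Taylor correction at that point. By Proposition 3.3(b), no such formula has error $o(1/I)$ uniformly over the model. By Proposition 3.3(c), no deterministic reference built from polynomially many local queries can guarantee error $o(1/I)$ for all admissible $F$ on given data. In this sense the leading term is already an optimal deterministic benchmark.

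A sharper reference is cheap if it may be random. For one owner, Proposition 4.1(b) gives an unbiased reference with standard deviation $O(\varepsilon/I)$ from $O(\varepsilon^{-2})$ evaluations, whatever the value of $I$. Such a reference can separate estimators whose errors are different multiples of $1/I$.

## 6 Conclusion

For smooth mean-embedding utilities, the accuracy $1/I$ of the leading term marks a jump in worst-case cost. With known embeddings, order $\log^2I$ evaluations reach it in root mean square over all owners. Improving it by a large constant factor takes linearly many evaluations, and improving its order deterministically takes superpolynomially many.

**Limitations.** The hard populations depend on $I$ and $m$, and a fixed low-dimensional population may be easier. We count exact utility evaluations and do not charge for computing the kernel matrix. The randomized rate is established only for polynomial budgets. We have not optimized the exponent 7 or the constants, which are very large in Proposition 3.3(c).

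---

**Outline.** Appendix A states three standard inequalities and proves four lemmas. Appendix B proves the results of Sections 3 and 4.

## A Technical lemmas

We use the following published facts.

- **(P1)** [17] If $Z_l$ are independent centered vectors in a Hilbert space with $\|Z_l\|\le b_l$, then $\mathbb P(\|\sum_l Z_l\|\ge t)\le2\exp(-t^2/(2\sum_l b_l^2))$.
- **(P2)** [18] The expectation of a continuous convex function of a sum sampled without replacement is at most its value under sampling with replacement.
- **(P3)** [19, Bernstein's inequality] Let $\zeta$ be a uniform sign vector, let $\|a\|,\|b\|\le1$, and let $0<t\le1$. The mean of $T$ independent copies of $\langle a,\zeta\rangle\langle b,\zeta\rangle$ is within $t$ of $\langle a,b\rangle$ with probability at least $1-2e^{-cTt^2}$, where $c>0$ is absolute.

The definitions in Section 3 give, for nonempty $S$,
$$\mu_S=\bar\mu+y_S/w_S,\qquad w_S\ge|S|/n_{\max},\qquad \textstyle\sum_j(w_j-1)=0.\tag{3}$$

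**Lemma A.1 (Marginal contributions).** *For every $j$ and $1\le k<I$,*
$$\big(\mathbb E\,|\Delta_j(S_k)-s_j/k|^2\big)^{1/2}\lesssim k^{-3/2}.$$
*Consequently (2) holds.*

*Proof.* Let $|S|=k$ and $j\notin S$. By (3),
$$h:=\mu_{S\cup\{j\}}-\mu_S=\frac{y_j-w_jy_S/w_S}{w_S+w_j}.$$
Hence $\|h\|\lesssim1/k$ and $\|h-y_j/k\|\lesssim(1+\|y_S\|+|w_S-k|)/k^2$. Also $\|\nabla F(\mu_S)-g\|\lesssim\|y_S\|/k$, and Taylor's formula gives $|\Delta_j(S)-\langle\nabla F(\mu_S),h\rangle|\le M\|h\|^2/2$. Together,
$$|\Delta_j(S)-s_j/k|\lesssim(1+\|y_S\|+|w_S-k|)/k^2 .$$

Let $p_1=k/(I-1)$ and $p_2$ be the probabilities that $S_k$ contains one given player and two given players other than $j$. For any vectors with $\sum_{l\in[I]}z_l=0$,
$$\mathbb E\|z_{S_k}\|^2=(p_1-p_2)\sum_{l\ne j}\|z_l\|^2+p_2\|z_j\|^2\le(k+1)\max_l\|z_l\|^2 .$$
Applying this to $y_l$ and to $w_l-1$ proves the first claim. Summing over $k$ and using $|\Delta_j(\emptyset)|\le G\kappa$ gives (2). ∎

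**Lemma A.2 (Deletions).** *If $|A|\le I/2$, then $|\ell(A)-\langle g,y_A\rangle|\le Mn_{\max}\|y_A\|^2/I$.*

*Proof.* Put $w=w_{[I]\setminus A}\ge I/(2n_{\max})$. By (3), $\mu_{[I]\setminus A}=\bar\mu-y_A/w$. Taylor's formula at $\bar\mu$ bounds the left side by $M\|y_A\|^2/(2w)$. ∎

**Lemma A.3 (Selecting players).** *For every $t$ there are $j_1,\dots,j_t\in[I]$, possibly repeated, such that for all $h\in\mathcal H$,*
$$\frac t3\cdot\frac1I\sum_{j=1}^I\langle h,y_j\rangle^2\le B^2\|h\|^2+\sum_{r=1}^t\langle h,y_{j_r}\rangle^2 .$$

*Proof.* We use a one-sided form of the barrier method [15]. Rescale so that $B=1$, and work in the span of the $y_j$. Put $\Sigma=\frac1I\sum_jy_jy_j^\top$ and
$$V_t=\mathrm{Id}+\sum_{r\le t}y_{j_r}y_{j_r}^\top-\tfrac t3\Sigma .$$
We maintain $V_t\succ0$ and $\Phi:=\operatorname{tr}(\Sigma V_t^{-1})\le1$. Both hold at $t=0$.

Let $\lambda_a\in[0,1]$ be the eigenvalues of $V_t^{-1/2}\Sigma V_t^{-1/2}$. Then $V=V_t-\Sigma/3$ is positive definite, and $\Sigma V^{-1}$ has eigenvalues $\nu_a=\lambda_a/(1-\lambda_a/3)$. Their sum $\Phi'$ satisfies $\Phi'\le3/2$ and $0\le\Phi'-\Phi\le\frac13\sum_a\nu_a^2$.

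By the Sherman–Morrison formula, adding $y_jy_j^\top$ to $V$ lowers $\Phi'$ by
$$\frac{y_j^\top V^{-1}\Sigma V^{-1}y_j}{1+y_j^\top V^{-1}y_j}.$$
Averaged over $j$, the numerator is $\sum_a\nu_a^2\ge3(\Phi'-\Phi)$ and the denominator is $1+\Phi'\le5/2$. So the ratio is at least $\Phi'-\Phi$ for some $j$, which we take as $j_{t+1}$. ∎

**Lemma A.4 (Nearly orthogonal points).** *For $0<\eta<1$ there is a set $\mathcal X_\eta$ of $I^3$ unit vectors in dimension $\lceil14\eta^{-2}\log I\rceil$ whose pairwise inner products have absolute value at most $\eta$. Moreover, $I$ independent uniform draws from it are distinct with probability at least $1-1/I$.*

*Proof.* Take independent normalized sign vectors. By (P1), each pair fails with probability at most $2I^{-7}$, and there are fewer than $I^6/2$ pairs. The second claim is a union bound. ∎

## B Additional Proofs

In the lower bounds, each player owns one point $x_j$ of norm at most $\sqrt2$. The norm and the Lipschitz constant of $\nabla F$ are bounded by absolute constants. Rescaling the data and $F$ then gives Assumptions 2.1 and 2.2, and changes the error by a constant factor.

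### B.1 Proof of Proposition 3.3(a)

**1. Linear games.** Let $F(x)=\langle g,x\rangle$. Here $y_j=x_j-\bar\mu$. For $k\ge1$ we have $\Delta_j(S_k)=\langle g,x_j-\mu_{S_k}\rangle/(k+1)$ and $\mathbb E\mu_{S_k}=\bar\mu-y_j/(I-1)$. Thus
$$I\phi_j=\langle g,\bar\mu\rangle+\rho\langle g,y_j\rangle,\qquad \rho=1+\frac I{I-1}\sum_{k=2}^I\frac1k\ge\log I.\tag{4}$$
With $\Sigma=\frac1I\sum_jy_jy_j^\top$, it follows that $\frac1I\sum_j(I\phi_j)^2\ge\rho^2g^\top\Sigma g$ for every $g$.

**2. The population.** Let $d=2m$, and draw the $x_j$ uniformly from $\{\pm d^{-1/2}\}^d$. The matrix
$$d\Sigma-\mathrm{Id}=\Big(\frac dI\sum_jx_jx_j^\top-\mathrm{Id}\Big)-d\,\bar\mu\bar\mu^\top$$
has expected Frobenius norm at most $d/\sqrt I+d/I$. Since $d\le2\log^2I$, for large $I$ we have $\Sigma\succeq\mathrm{Id}/(2d)$ with probability at least $1/2$.

**3. The unobserved component.** Draw $g$ uniformly from the unit sphere, independently of the data. Condition on the data and on the estimator's random bits. We may assume that the query points are orthonormal. Indeed, replace each by its normalized component orthogonal to the earlier ones, or by a new direction if that component is zero. This loses no information.

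Given the first $t$ answers, the component of $g$ orthogonal to the queries is uniform on a sphere in a space of dimension $d-t$. The next query therefore removes, in expectation, a fraction $1/(d-t)$ of its squared norm. So the final component $g^\perp$ is conditionally centered, and $\mathbb E\|g^\perp\|^2=1-m/d=1/2$.

The Shapley vector is linear in $g$, and the conditional squared error is at least the conditional variance. Averaging over $g$ and the data,
$$I^2\operatorname{err}^2\ge\rho^2\,\mathbb E\big[(g^{\perp})^\top\Sigma g^\perp\big]\ge\frac{\log^2I}{16m}.$$
Some fixed $g$ attains at least this average. ∎

### B.2 Proof of Proposition 3.3(b)

Put $K=\lceil\gamma\rceil+1$, $T=\lceil2m/I\rceil$ and $\eta=1/(8K^2)$. The population is uniform on $\mathcal X=\mathcal X_\eta$. For $V\subseteq\mathcal X$, let $\mu(V)$ be its mean, with $\mu(\emptyset)=0$.

**1. Separation.** We claim that if $|U|=K$ and $V\ne U$, then
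$$\|\mu(U)-\mu(V)\|\ge1/(4K^2).\tag{5}$$
For $z\in\mathcal X$, the product $\langle\mu(V),z\rangle$ is within $\eta$ of $1/|V|$ if $z\in V$, and within $\eta$ of $0$ otherwise. Choose $z\in U\setminus V$ if possible. Otherwise $|V|>K$, and we choose any $z\in U$. In both cases $\langle\mu(U)-\mu(V),z\rangle\ge\frac1{K(K+1)}-2\eta$, which gives (5).

**2. A random functional.** Fix a smooth function $b:\mathbb R\to[0,1]$ with $b(0)=1$ and $b=0$ on $[1,\infty)$. Let $r=1/(10K^2)$. Give each $K$-subset $U\subseteq\mathcal X$ an independent uniform label $\lambda(U)\in U\times[T]$. Draw independent uniform signs $\xi_{z,t}$ for $(z,t)\in\mathcal X\times[T]$, and define
$$F(x)=\sum_{|U|=K}\xi_{\lambda(U)}\,r^2\,b\big(\|x-\mu(U)\|^2/r^2\big).$$
By (5), the summands have disjoint closed supports. The gradient and Hessian of $F$ are therefore bounded by absolute constants. The construction is independent of the players.

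**3. What the queries reveal.** Condition on the players, the labels and the estimator's random bits. The answer to a local query depends on at most one sign, whose index is determined by the query point. We reveal that sign to the estimator. After $m\le IT/2$ queries, the unrevealed signs are still independent and uniform.

**4. The effect of one sign.** Suppose that the $x_j$ are distinct, which has probability at least $1/2$. By (5), $u(S)=0$ unless $|S|=K$. If $|S|=K$, then $u(S)$ is $r^2$ times the sign attached to the label of $\{x_l:l\in S\}$. Hence $\phi_j$ is linear in the signs.

Let $N_{j,t}$ count the $K$-coalitions with label $(x_j,t)$. All of them contain $j$, so by (1) the coefficient of $\xi_{x_j,t}$ in $I\phi_j$ is $r^2N_{j,t}/\binom{I-1}{K-1}$.

Given the players, $N_{j,t}$ is binomial with mean $\binom{I-1}{K-1}/(KT)$. This mean is at least 16 for large $I$, because $T\le3I^{\gamma-1}$ and $K-1\ge\gamma$. By Chebyshev's inequality, the coefficient is at least $r^2/(2KT)$ with probability at least $3/4$.

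**5. Conclusion.** In expectation, at least $3IT/4-m\ge IT/4$ signs with such a coefficient remain unrevealed. Summing the conditional variances of the $I\phi_j$ gives
$$I^2\operatorname{err}^2\ge\frac12\cdot\frac1I\cdot\frac{IT}4\cdot\frac{r^4}{4K^2T^2}\gtrsim_\gamma\frac1T\gtrsim\frac I{I+m}$$
on average over $F$. The bound therefore holds for some fixed $F$. ∎

### B.3 Proof of Proposition 3.3(c)

Put
$$K=\lceil2000\log(mI)/\log I\rceil,\qquad \eta=1/(2048K).$$
For large $I$ we have $K\le\sqrt I$. Draw $x_j=(\sigma_j,z_j)$ uniformly from $\{\pm1\}\times\mathcal X_\eta$. With probability $1-O(1/I)$, the $z_j$ are distinct and the mean $\bar\sigma$ of the $\sigma_j$ satisfies $|\bar\sigma|\le1/2$. Fix such data and put $\tau_j=\sigma_j-\bar\sigma$. Then
$$\textstyle\sum_j\tau_j=0,\qquad|\tau_j|\le2,\qquad\frac34\le\frac1I\sum_j\tau_j^2\le1 .$$

We construct a functional that is invisible to the estimator and whose Shapley vector correlates with $\tau$.

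**1. The fooling functional.** Run the estimator on the zero functional, and write its query points as $(t_a,q_a/\sqrt K)$. Let $Q$ consist of the $q_a$ of norm at most 2, and let $\mathcal C=\operatorname{conv}(Q\cup\{0\})$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals 1 on $[1/16,2]$ and vanishes outside $[1/32,3]$. Define
$$\chi(p)=\theta(\|p\|^2)\,\theta\big(\operatorname{dist}^2(p,\mathcal C)\big),\qquad F(t,z)=\frac1K\tanh\big(\sqrt K(t-\bar\sigma)\big)\,\chi(\sqrt Kz).$$

The squared distance to a closed convex set has a 2-Lipschitz gradient, whose norm is twice the distance. Since $\theta$ has compact support, both factors of $\chi$ are bounded and have bounded Lipschitz gradients, with absolute constants. Products inherit these properties, and the rescaling $f\mapsto K^{-1}f(\sqrt K\,\cdot)$ does not increase the constants. So $F$ has the required regularity.

The function $\chi$ vanishes near every $q_a$. The first factor does so if $\|q_a\|>2$, and the second does so otherwise. Hence the estimator returns the same output on $F$ and on $-F$. It remains to show that the Shapley vector of $F$ is large.

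**2. Most coalitions of size about $K$ avoid the queries.** Let $K\le k\le2K$, let $S$ be a uniform $k$-subset of $[I]$, and put $p(S)=\sqrt K\,z_S/k$. We show that
$$\mathbb P\big(\chi(p(S))=1\big)\ge1-1/I.\tag{6}$$

Near-orthogonality gives $k/2\le\|z_S\|^2\le2k$, so $\frac14\le\frac K{2k}\le\|p(S)\|^2\le2$. Suppose that
$$\langle q,z_S\rangle\le\sqrt K/4\quad\text{for all }q\in Q.\tag{7}$$
Then $\langle q,p(S)\rangle\le\frac K{4k}\le\frac12\|p(S)\|^2$ for all $q\in\mathcal C$. As $0\in\mathcal C$, the distance from $p(S)$ to $\mathcal C$ lies between $\|p(S)\|/2$ and $\|p(S)\|$. Its square lies in $[1/16,2]$, so $\chi(p(S))=1$.

To bound the probability that (7) fails, fix $q\in Q$. Any set $J$ of at most $2048K$ players has a Gram matrix $(\langle z_j,z_l\rangle)$ of norm at most 2, by Gershgorin's theorem. Therefore
$$\sum_{j\in J}\langle q,z_j\rangle^2\le8.\tag{8}$$
It follows that $J_q=\{j:|\langle q,z_j\rangle|>1/(16\sqrt K)\}$ has fewer than $2048K$ elements. By (8) and Cauchy–Schwarz,
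$$\langle q,z_S\rangle\le\sqrt K/8+\sqrt{8\,|S\cap J_q|}.$$
So a violation of (7) at $q$ requires $|S\cap J_q|>K/512$. A union bound over the draws that land in $J_q$ shows that this has probability at most
$$2^{2K}(2048K/I)^{K/512}\le I^{-K/2000}\le\frac1{mI},$$
where the first inequality holds for large $I$ because $K\le\sqrt I$. Summing over $q\in Q$ proves (6).

**3. Correlation with $\tau$.** Let $|S|=k$ with $0<k<I$. In (1), the coefficient of $u(S)$ is $1/(k\binom Ik)$ if $j\in S$, and $-1/((I-k)\binom Ik)$ otherwise. The coefficients of $u(\emptyset)$ and $u([I])$ do not depend on $j$. Since $\sum_j\tau_j=0$,
$$\sum_j\tau_j\phi_j=\sum_{k=1}^{I-1}\Big(\frac1k+\frac1{I-k}\Big)\,\mathbb E_{|S|=k}\big[\tau_S\,u(S)\big].\tag{9}$$
Here $u(S)=K^{-1}\tanh(\sqrt K\tau_S/k)\,\chi(p(S))$. So $\tau_Su(S)\ge0$ for every $S$, and no cancellation occurs in (9).

For $K\le k\le2K$ and large $I$,
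$$\mathbb E\tau_S^2=\frac{k(I-k)}{I-1}\cdot\frac1I\sum_j\tau_j^2\ge\frac k2,$$
and (P2) gives $\mathbb E\tau_S^4\le48k^2$. By the Paley–Zygmund inequality, $|\tau_S|\ge\sqrt k/2$ with probability at least $1/768$. When this holds and $\chi(p(S))=1$, we have $\tau_Su(S)\ge\tanh(1/3)/(2\sqrt K)$. Combining this with (6) and (9),
$$\sum_j\tau_j\phi_j\gtrsim\sum_{k=K}^{2K}\frac1{k\sqrt K}\gtrsim\frac1{\sqrt K}.$$

**4. Conclusion.** By Cauchy–Schwarz, $(\frac1I\sum_j\phi_j^2)^{1/2}\gtrsim1/(I\sqrt K)$. The functionals $F$ and $-F$ have opposite Shapley vectors and produce the same output. The error is therefore at least this large for one of them. ∎

### B.4 Proof of Proposition 4.1

Lemma A.2 gives $|\ell_j-s_j|\lesssim1/I$. With Lemma A.1, this yields
$$\big(\mathbb E\,|\Delta_j(S_k)-\ell_j/k|^2\big)^{1/2}\lesssim k^{-3/2}.\tag{10}$$

**(a)** Let $L$ be the objective minimized by $\hat g$. Then $L(g)\lesssim1+t/I^2\lesssim1$. Since $L$ is quadratic and nonnegative,
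$$B^2\|g-\hat g\|^2+\sum_r\langle g-\hat g,y_{j_r}\rangle^2=L(g)-L(\hat g)\lesssim1 .$$
Lemma A.3 gives $\frac1I\sum_j(s_j-\langle\hat g,y_j\rangle)^2\lesssim1/t$, and (2) gives the error bound. The queries are the grand coalition and at most $t$ deletions.

**(b)** Unbiasedness follows from (1). By (10), each sampled term has second moment $\lesssim\sum_kk^{-3}/\pi(k)\lesssim\sum_kk^{-3/2}\lesssim1$. The quantities $\Delta_j(\emptyset)$, $\ell_j$ and each $\Delta_j(S^r)$ cost two queries each.

**(c)** By (10), $I|\hat\phi^{\rm enum}_j-\phi_j|\lesssim\sum_{k\ge K}k^{-3/2}\lesssim K^{-1/2}$. There are at most $I^K+1$ coalitions of size at most $K$, and the $\ell_j$ need $I+1$ further queries. The total is at most $I^{K+1}$. ∎

### B.5 Proof of Theorem 3.1

**Upper bounds.** For $m=1$, return zero and apply (2). For $m\ge2$, Proposition 4.1(a) with $t=\min\{m-1,I\}$ has error $\lesssim(1+\log I/\sqrt m)/I$. This proves the upper bound in (i) for $m<I^2$, and in (ii) for $m<5I$. For larger budgets, use Proposition 4.1(c) with $K=\lfloor\log m/\log I\rfloor-1$ in (i). In (ii), apply Proposition 4.1(b) to every player with $T=\lfloor m/(5I)\rfloor$. Since $u(\emptyset)$ and $u([I])$ are shared, this costs at most $2TI+2I+2\le m$ queries.

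**Lower bounds.** The worst case over data is at least the average over data. So Proposition 3.3(c) and (b) give the second terms in (i) and (ii). Proposition 3.3(a) gives the first term when $m\le\log^2I$. When $m>\log^2I$, the first term is dominated by the second, because
$$\frac{\log^2I}m\lesssim\frac I{I+m}\lesssim\frac{\log I}{\log(mI)}.$$
All three lower bounds allow point queries. ∎

### B.6 Proof of Theorem 4.2

**Part (i).** Put $\Lambda=\log I$. By (2), it suffices to estimate every $s_j$ to within $O(1/\Lambda)$. Below, "with high probability" means with probability at least $1-I^{-3}$. We use $O(I\Lambda^7)$ such events, so for large $I$ they all hold with probability at least $1-1/I$.

**1. Balanced blocks.** Any set $P$ of players can be split into halves $P_1,P_2$, with sizes differing by at most one, such that $\|y_{P_1}-y_{P_2}\|^2\lesssim|P|$. Indeed, pairing the players and splitting each pair at random achieves this in expectation. Each half then satisfies $\|y_{P_a}\|\le\frac12\|y_P\|+O(\sqrt{|P|})$.

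Start from $y_{[I]}=0$ and split recursively. Summing a geometric series, the blocks at depth $h$ satisfy $\|y_P\|^2\lesssim I/2^h$. Stopping at $h=\lceil\log_2\Lambda^3\rceil$ gives $O(\Lambda^3)$ blocks, each with
$$|P|\lesssim I/\Lambda^3,\qquad\|y_P\|^2\lesssim I/\Lambda^3.$$
Fix a block $P$, and write $Ya=\sum_{j\in P}a_jy_j$ for $a\in\mathbb R^P$.

**2. Real weights from coalition queries.** Let $a\in[-\frac12,\frac12]^P$ satisfy $\|Ya\|^2\le|P|$. We show that $O(\Lambda)$ queries give $\langle g,Ya\rangle$ to within $O(\Lambda^{-2})$.

Draw independent uniform $U_j\in[0,1)$, and write
$$a_j+\tfrac12+U_j=\mathbf 1\{j\in E\}+U_j',\qquad U'_j\in[0,1).$$
The $U'_j$ are again independent and uniform. The set $E$ contains each $j\in P$ independently with probability $a_j+\frac12$. Let $A_r$ and $A'_r$ be the sets of players for which the $r$-th binary digit of $U_j$, respectively $U'_j$, is 1. Then
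$$Ya=y_E-\tfrac12y_P+\sum_{r\ge1}2^{-r}\,(y_{A'_r}-y_{A_r}).\tag{11}$$
Truncating at $r=\lceil2\log_2I\rceil$ changes the right side by $O(1/I)$.

The mean of $y_E$ is $Ya+y_P/2$, and the means of $y_{A_r}$ and $y_{A_r'}$ are $y_P/2$. By (P1), with high probability each retained set $A$ has $\|y_A\|^2\lesssim I/\Lambda^2$. By Lemma A.2, $\ell(A)$ is then within $O(\Lambda^{-2})$ of $\langle g,y_A\rangle$. The absolute values of the coefficients in (11) have a bounded sum, which proves the claim.

**3. Sketching the signals.** Let $W=(Y^*Y+\mathrm{Id})^{1/2}$ and $\alpha=W^{-1}Y^*g$. Then $W\alpha=(s_j)_{j\in P}$, and
$$\|W^{-1}\|\le1,\qquad\|YW^{-1}\|\le1,\qquad\|\alpha\|\le G,\qquad\|We_j\|^2\le B^2+1.$$

Let $\zeta\in\{\pm1\}^P$ be uniform. By (P1), with high probability all coordinates of $W\zeta$ and $W^{-1}\zeta$ are at most $C_0\sqrt\Lambda$ in absolute value, for a constant $C_0\ge1$. If this fails, the estimator returns zero. Otherwise Step 2 applies to $a=W^{-1}\zeta/(2C_0\sqrt\Lambda)$. After rescaling, it gives a number $X$ with $|X-\langle\alpha,\zeta\rangle|\lesssim\Lambda^{-3/2}$.

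Repeat this independently $T=\lceil\Lambda^3\rceil$ times, and put
$$\hat s=\frac1T\sum_{t=1}^TX_t\,W\zeta_t .$$
Replacing each $X_t$ by $\langle\alpha,\zeta_t\rangle$ changes every coordinate by $O(1/\Lambda)$. After this replacement, (P3) shows that with high probability coordinate $j$ is within $O(\sqrt{\Lambda/T})=O(1/\Lambda)$ of $\langle\alpha,We_j\rangle=s_j$.

The estimator returns $\hat\phi_j=H\hat s_j/I$. It makes $O(\Lambda^3\cdot\Lambda^3\cdot\Lambda)$ queries, none of which depends on earlier answers.

**Part (ii).** Take $x_j=e_j\in\mathbb R^I$ and run the estimator on the zero functional. Let $\Pi$ be the projection onto the orthogonal complement of $\bar\mu$ and the query points. Its trace is at least $I/2-1\ge I/4$, so $\|\Pi e_j\|\ge1/2$ for some $j$. Put $g=\Pi e_j/\|\Pi e_j\|$.

The functionals $\pm\langle g,\cdot\rangle$ vanish at every query point, so they produce the same output. By (4), their values of $I\phi_j$ are $\pm\rho\|\Pi e_j\|$. The error at player $j$ is therefore at least $\log I/(2I)$ for one of them. ∎
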